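# Sample Complexity of Tight Immersion for Ellipsoidal and Polytopic Approximations of Chance Constrained Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set is tight immersed in a chance-constrained set when its largest violation probability lies in $(\tau\varepsilon,\varepsilon]$. Mirasierra, Mammarella, Dabbene and Alamo stated a dimension-free condition under which pack-based probabilistic scaling produces such a set. We show that the condition fails on their own example, and we replace it by valid ones, under a regularity assumption that makes tight immersion attainable. For an ellipsoid in $\mathbb R^n$, one random linear inequality and $\varepsilon\le0.1$, confidence $1-\delta$ is reached with
$$O\left(\frac{n\ln\ln(1/\varepsilon)+\ln(1/(\varepsilon\delta))}{(1-\tau)^2\varepsilon}\right)$$
samples, whereas uniform convergence gives $n\ln(1/\varepsilon)$ in the first term. For $n\ge2$, $\tau\ge1/5$ and small $\varepsilon,\delta$, this order is optimal among all sample-based rules. For arbitrary convex constraints, whose VC dimension may be infinite, we give an explicit sample size for every polytope. In the same parameter range, no other convex body admits a sample size valid for all convex constraints.

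*Keywords*: randomized algorithms, chance constraints, probabilistic scaling, sample complexity, statistical learning theory

## 1. INTRODUCTION

Designs for uncertain systems are often allowed to violate their constraints with a small probability $\varepsilon$. The designs that meet this requirement form the *chance-constrained set* (CCS). This set is usually nonconvex and hard to evaluate, so online applications replace it by a simple subset computed in advance.

Probabilistic scaling [1, 2] obtains such a subset by fixing a shape and choosing its size from samples. The result is safe with high confidence, but it can be much smaller than necessary. Mirasierra, Mammarella, Dabbene and Alamo [3] therefore introduced *tight immersion*: the set must lie in the CCS of level $\varepsilon$ but not in that of level $\tau\varepsilon$. Their main result [3, Theorem 2] asserts that a binomial inequality, independent of the dimension, the shape and the constraints, guarantees the second requirement. That assertion is false (Example 1 below). Their safety guarantee [3, Theorem 1] is not affected.

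The best valid guarantee that we know of follows from uniform convergence with relative error [4, 5]. For one linear inequality in $\mathbb R^n$ and fixed confidence, it uses an order of $n\ln(1/\varepsilon)/((1-\tau)^2\varepsilon)$ samples. The sharpness of uniform convergence for halfspaces is studied in [6]. For general convex constraints this route gives nothing, because the Vapnik–Chervonenkis (VC) dimension can be infinite already in the plane.

In this paper we go beyond uniform convergence in both settings, keeping the algorithm of [3]. All results concern problems that are regular in the sense of Definition 2.

- For ellipsoids and one linear inequality, $n\ln(1/\varepsilon)$ is replaced by $n\ln\ln(1/\varepsilon)+\ln(1/\varepsilon)$. With $m$ joint inequalities, a term $n\ln m$ is added.
- For polytopes, an explicit binomial condition guarantees tight immersion for all convex constraints.
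- For $n\ge2$, $\tau\ge1/5$ and small violation and failure probabilities, we prove lower bounds for every sample-based rule. The ellipsoidal bound is optimal for one inequality, it does not extend to all convex shapes, and polytopes are the only shapes with a sample size valid for all convex constraints.

The proofs draw on several earlier ideas. Refined packing bounds for families of small sets appear in [7, 8]. Conformal maps and smallest-ball arguments for balls of bounded overlap are used in [9]. Our covering step follows the Gaussian proof of the dual Sudakov inequality [10, Section 3.3]. For polytopes we combine the reversal of active constraints, known in reverse convex programming [11, 12], with sample compression [13]. The lower bounds use the second-moment method of minimax testing [14]. The main new ingredient is the packing bound of Property 2.

Section 2 states the problem and the counterexample, and Section 3 collects preliminary facts. Section 4 contains the two main theorems and the resulting sample sizes. Section 5 gives the lower bounds. Auxiliary properties are proved in the appendices.

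*Notation*: $|\cdot|$ denotes the Euclidean norm or the cardinality, $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and $\triangle$ is the symmetric difference. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write
$$B(s;L,p)=\sum_{i=0}^{s}\binom Li p^i(1-p)^{L-i}.$$

## 2. APPROXIMATING CHANCE-CONSTRAINED SETS

Consider the constraint $g(\theta,w)\le0$, where $\theta\in\mathbb R^n$ is the design parameter and $w$ is random. Throughout, $g$ is real valued, convex in $\theta$ and measurable in $w$, and $\varepsilon,\tau,\delta,\bar\delta\in(0,1)$. The violation probability and the $\varepsilon$-CCS are
$$V(\theta)=\Pr\{g(\theta,w)>0\},\qquad \Omega(\varepsilon)=\{\theta:V(\theta)\le\varepsilon\}.$$
Fix a center $\theta_c$ and a *shape* $\Omega_0$, that is, a compact convex set with the origin in its interior. Put
$$S_\gamma=\theta_c+\gamma\Omega_0,\qquad S_\infty=\mathbb R^n,\qquad R(\gamma)=\sup_{\theta\in S_\gamma}V(\theta).$$

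**Definition 1** [tight immersion [3]]. A set $S$ is $\tau$-tight immersed in $\Omega(\varepsilon)$ if
$$S\subseteq\Omega(\varepsilon),\tag{1a}$$
$$S\not\subseteq\Omega(\tau\varepsilon).\tag{1b}$$
We call a random factor $\bar\gamma$ *valid* if $S_{\bar\gamma}$ satisfies (1a) with probability at least $1-\delta$ and (1b) with probability at least $1-\bar\delta$.

Tight immersion need not be attainable. For a deterministic constraint, for instance, $R$ takes only the values 0 and 1. The next definition excludes such cases.

**Definition 2** [regular problem]. The problem is regular if $\Pr\{g(\theta,w)=0\}=0$ for every $\theta$, the center $\theta_c$ belongs to $\Omega(\tau\varepsilon)$, and $\Omega(\tau\varepsilon)\ne\mathbb R^n$.

**Definition 3** [pack-based scaling [1, 3]]. For a pack $\mathbf z=(w_1,\dots,w_L)$ of i.i.d. samples, let
$$Z(\gamma,\mathbf z)=\max_{\theta\in S_\gamma}\big|\{\ell:g(\theta,w_\ell)>0\}\big|.$$
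Given $M$ independent packs and an integer $0\le s<L$, the pack-based factor is
$$\bar\gamma=\min_{1\le i\le M}\ \sup\{\gamma\ge0:Z(\gamma,\mathbf z_i)\le s\},\qquad \sup\emptyset=0.\tag{2}$$
It uses $N=ML$ samples.

Since $g$ is continuous in $\theta$, the maximum defining $Z$ can be taken over a countable dense set, so $Z$ is measurable.

Theorem 2 of [3] asserts that (1b) holds with probability at least $1-\bar\delta$ whenever $B(s;L,\tau\varepsilon)^M\ge1-\bar\delta$. The running example of that paper contradicts this.

*Example 1.* Let $g(\theta,w)=w^\top\theta-1$ with $w$ uniform on the unit sphere, and let $\Omega_0=\mathbb B$, $\theta_c=0$ and $\tau\varepsilon<1/2$. Fix any $(M,L,s)$ and take $n\ge4(s+1)^2/(\tau\varepsilon)$. The problem is regular, and $\bar\gamma\ge1$.

From the first pack, form $\hat\theta=2(w_1+\dots+w_{s+1})$. For $i\le s+1$, the variable $w_i^\top\hat\theta$ has mean 2 and variance $4s/n$. By Chebyshev's inequality, $\hat\theta$ violates all these $s+1$ constraints with probability at least $1-4s(s+1)/n\ge1-\tau\varepsilon$. On that event, $\bar\gamma\le|\hat\theta|\le2(s+1)$. Since $V(\theta)\le\mathbb E(w^\top\theta)^2=|\theta|^2/n$, it follows that $S_{\bar\gamma}\subseteq\Omega(\tau\varepsilon)$.

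For instance, [3, Table 1] proposes $(M,L,s)=(43,27,2)$ for $\tau\varepsilon=0.01$ and $\bar\delta=0.1$. In dimension 3600, condition (1b) then fails with probability at least $0.99$.

*Remark 1.* The proof in [3] bounds from above the probability that *all* points of the scaled set pass a fresh pack. It then uses this as an upper bound on the probability that an individual point passes. However, the point that fails may depend on the pack, as $\hat\theta$ does.

## 3. PRELIMINARY NOTIONS

### 3.1. Reduction to a Fixed Scaled Set

Part (a) of the next property is [3, Theorem 1], whose short proof we include. Part (b) identifies the quantity that governs tightness.

**Property 1.** Consider a regular problem and the factor (2).

(a) Condition (1a) holds with probability at least $1-\delta$ if
$$B(s;L,\varepsilon)^M\le\delta.\tag{3}$$

(b) For every $p>\tau\varepsilon$ there is a deterministic $\gamma>0$ with $R(\gamma)\le p$ such that (1b) fails with probability at most $M\Pr\{Z(\gamma,\mathbf z)>s\}$.

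**Proof.** By regularity and dominated convergence, $V$ is continuous. Hence $R$ is continuous and nondecreasing, with $R(0)\le\tau\varepsilon$.

(a) We may assume that $R$ exceeds $\varepsilon$ somewhere. Let $\gamma_+$ be the largest $\gamma$ with $R(\gamma)\le\varepsilon$, and choose $\theta\in S_{\gamma_+}$ with $V(\theta)=\varepsilon$. If (1a) fails, then $\bar\gamma>\gamma_+$, so $\theta$ violates at most $s$ constraints in each pack. This has probability $B(s;L,\varepsilon)^M$.

(b) By regularity and continuity, some $\gamma>0$ has $\tau\varepsilon<R(\gamma)\le p$. If $Z(\gamma,\mathbf z_i)\le s$ for all $i$, then $\bar\gamma\ge\gamma$ and (1b) holds. □

### 3.2. Results from Statistical Learning Theory

We first record the benchmark. Suppose that the events $\{w:g(\theta,w)>0\}$ form a class of VC dimension $d$. By [4, 5], with $C(d\ln(e/\varepsilon)+\ln(1/\bar\delta))/(\eta^2\varepsilon)$ samples, all empirical violation frequencies are within $\eta\max\{V(\theta),\varepsilon\}$ of $V(\theta)$ with probability at least $1-\bar\delta$. Take $\eta=(1-\tau)/4$, $M=1$ and $s=\lfloor(1+\tau)\varepsilon N/2\rfloor$. Property 1 then gives a valid factor for
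$$N\ge C\,\frac{d\ln(e/\varepsilon)+\ln(1/(\delta\bar\delta))}{(1-\tau)^2\varepsilon}.\tag{4}$$

Our proofs use the following published results. In them, $\sigma_1,\dots,\sigma_L$ are independent uniform signs.

*Haussler's bound* [15]. Consider a family of subsets of a finite set $Y$, with VC dimension at most $d$. If its members differ pairwise in at least $\beta|Y|$ elements, where $0<\beta\le1$, then it has at most $e(d+1)(2e/\beta)^d$ members.

*Symmetrization* [16, Chapter 11]. For a countable class of indicator functions $f$,
$$\mathbb E\sup_f\sum_\ell\big(f(w_\ell)-\mathbb Ef\big)\le2\,\mathbb E\sup_f\sum_\ell\sigma_\ell f(w_\ell).$$

*Dudley's inequality* [16, Chapter 13]. Let $\mathcal F\subset\mathbb R^L$ be finite, and let $\mathcal P(r)$ be the largest size of an $r$-separated subset of $\mathcal F$. Then
$$\mathbb E\max_{f\in\mathcal F}\sum_\ell\sigma_\ell f_\ell\le C\int_0^{\operatorname{diam}\mathcal F}\sqrt{\ln\mathcal P(r)}\,dr.$$

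*Self-bounding functions* [16, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables, and let $Z_\ell$ be a function of all but the $\ell$th of them. If $0\le Z-Z_\ell\le1$ and $\sum_\ell(Z-Z_\ell)\le Z$, then for $t>0$,
$$\Pr\{Z\ge\mathbb EZ+t\}\le\exp\left(-\frac{t^2}{2\mathbb EZ+2t/3}\right).\tag{5}$$

## 4. TIGHT IMMERSION

We first treat $m$ joint linear inequalities with arbitrary random coefficients,
$$g(\theta,w)=\max_{1\le j\le m}\big(a_j(w)^\top\theta-b_j(w)\big).\tag{6}$$

**Theorem 1** [tight immersion of ellipsoids]. *There is an absolute constant $C_0$ with the following property. Consider a regular problem of the form (6) in which $\Omega_0$ is an ellipsoid centered at the origin. Put*
$$\lambda=2+\ln\frac1\varepsilon,\qquad D=\lambda+n\ln(m\lambda),\qquad\Lambda=D+\ln\frac M{\bar\delta}.$$
*If $(M,L,s)$ satisfies (3) and*
$$s\ge\tau\varepsilon L+C_0\big(\sqrt{\varepsilon L\Lambda}+\Lambda\big),\tag{7}$$
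*then the pack-based factor (2) is valid.*

**Proof.** Apply Property 1 with $p=\min\{\varepsilon,\tau\varepsilon+1/L\}$, and write $Z=Z(\gamma,\mathbf z)$. It suffices to show that $\Pr\{Z>s\}\le\bar\delta/M$. After an affine change of variables, $S_\gamma=\mathbb B$.

Fix the pack and put $y=Z+\varepsilon L$. Let $\mathcal F\subseteq\{0,1\}^L$ consist of the vectors $(\mathbf 1\{g(\theta,w_\ell)>0\})_\ell$ with $\theta\in\mathbb B$. Its diameter is at most $\sqrt{2y}$.

The pack contains $mL$ linear inequalities. Each point of $\mathbb B$ violates at most $\zeta=my$ of them, and $mL\le e^\lambda\zeta$. If two vectors of $\mathcal F$ are at distance at least $r\sqrt y$, where $0<r\le1$, then the corresponding sets of violated inequalities differ in at least $r^2y=(r^2/m)\zeta$ elements. Property 2 in Appendix A therefore gives
$$\ln\mathcal P(r\sqrt y)\le\lambda+Cn\ln(m\lambda/r^2)\le CD\big(1+\ln(1/r)\big).$$
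By Dudley's inequality, the conditional expectation of $\max_{f\in\mathcal F}\sum_\ell\sigma_\ell f_\ell$ is at most $C\sqrt{yD}$.

Since $V\le p$ on $\mathbb B$, symmetrization and Jensen's inequality yield
$$\mathbb EZ\le pL+C\sqrt{D(\mathbb EZ+\varepsilon L)}.$$
The last term is at most $(\mathbb EZ+\varepsilon L)/2+CD$, so $\mathbb EZ\le3\varepsilon L+CD$. Substituting this back gives
$$\mathbb EZ\le pL+C\big(\sqrt{\varepsilon LD}+D\big).$$

Finally, fix a point attaining $Z$. Deleting one sample lowers $Z$ by at most one, and it can do so only if that point violates the deleted constraint. Thus $Z$ is self-bounding. By (5), with probability at least $1-\bar\delta/M$,
$$Z\le pL+C\big(\sqrt{\varepsilon L\Lambda}+\Lambda\big).$$
As $pL\le\tau\varepsilon L+1$ and $\Lambda\ge2$, the right-hand side is at most $s$ when $C_0$ is large enough. □

When the shape is a polytope, linearity can be dropped and no assumption on the VC dimension is needed.

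**Theorem 2** [tight immersion of polytopes]. *Consider a regular problem with arbitrary convex $g$. Let $\Omega_0$ be a polytope with $F$ nonempty faces, itself included. If $(M,L,s)$ satisfies (3), $s\ge n+1$ and*
$$MF\sum_{j=1}^{n+1}\binom Lj\big[1-B(s-j;L-j,\tau\varepsilon)\big]\le\bar\delta,\tag{8}$$
*then the pack-based factor (2) is valid.*

**Proof.** Fix $p\in(\tau\varepsilon,1)$ and take $\gamma$ from Property 1(b). For a nonempty face $G$ of $S_\gamma$ and a nonempty $J\subseteq\{1,\dots,L\}$, let $x_{G,J}$ be the lexicographically smallest minimizer of $\max_{j\in J}g(\cdot,w_j)$ over $G$. This point is a measurable function of the samples indexed by $J$.

Suppose that $Z(\gamma,\mathbf z)>s$. Then some set $I$ of $s+1$ indices satisfies $\max_{S_\gamma}\min_{i\in I}g(\cdot,w_i)>0$. By Property 3 in Appendix B, this maximum is attained at some $x_{G,J}$ with $J\subseteq I$ and $j=|J|\le n+1$. That point violates at least $s+1-j$ of the $L-j$ constraints outside $J$.

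For fixed $G$ and $J$, condition on the samples in $J$. The number of other constraints violated by $x_{G,J}$ is then binomial, with success probability at most $p$. A union bound shows that (1b) fails with probability at most
$$MF\sum_{j=1}^{n+1}\binom Lj\big[1-B(s-j;L-j,p)\big].$$
Let $p$ decrease to $\tau\varepsilon$, and use Property 1(a) for (1a). □

### 4.1. Design of the Pack Parameters

A single pack suffices for both theorems.

**Corollary 1** [sample sizes]. *Take $M=1$, $L=N$ and $s=\lfloor(1+\tau)\varepsilon N/2\rfloor$. For the problems of Theorem 1, the factor (2) is valid if*
$$N\ge C\,\frac{n\ln\big(m\ln(e^2/\varepsilon)\big)+\ln\big(1/(\varepsilon\delta\bar\delta)\big)}{(1-\tau)^2\varepsilon}.\tag{9}$$
*For the problems of Theorem 2, it is valid if*
$$N\ge\frac{64}{(1-\tau)^2\varepsilon}\left((n+1)\ln\frac{64}{(1-\tau)^2\varepsilon}+\ln\frac F{\delta\bar\delta}\right).\tag{10}$$

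**Proof.** Put $\eta=1-\tau$. Chernoff's bound gives $B(s;N,\varepsilon)\le e^{-\eta^2\varepsilon N/8}$, so (3) holds in both cases. Since $s-\tau\varepsilon N\ge\eta\varepsilon N/2-1$, condition (9) implies (7).

Now assume (10), and put $a=\eta^2\varepsilon/64$ and $d=n+1$. Then $s\ge d$, and $s+1-j\ge\tau\varepsilon N+\eta\varepsilon N/4$ for $j\le d$. By Bernstein's inequality, each bracket in (8) is at most $e^{-2aN}$. The inequality $\ln(ex)\le x$ at $x=aN/d$ gives
$$\sum_{j=1}^d\binom Nj\le(eN/d)^d\le a^{-d}e^{aN}.$$
Hence the left-hand side of (8) is at most $Fa^{-d}e^{-aN}\le\bar\delta$. □

## 5. LOWER BOUNDS AND COMPARISON

A *rule* is any measurable, possibly randomized, map from $N$ samples to a factor $\bar\gamma\in[0,\infty]$. It may depend on $g$, $\theta_c$, $\Omega_0$ and the parameters, but not on the distribution of $w$. We say that $N$ *suffices* for a class of constraints if, for each $g$ in the class, some rule is valid for all distributions that make the problem regular.

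**Theorem 3** [lower bounds]. *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $n\ge2$, $\varepsilon\le\varepsilon_0$, $1/5\le\tau<1$ and $\delta,\bar\delta\le1/8$. Suppose that $N$ suffices for the constraints (6) with $m$ inequalities.*

*(a) If $\Omega_0$ has at least $mq$ exposed points, for an integer $1\le q\le1/\varepsilon$, then*
$$N\ge c\,\frac{\ln\big(mq/(\delta\bar\delta)\big)}{(1-\tau)^2\varepsilon}.$$

*(b) If $\Omega_0$ is an ellipsoid centered at the origin, then*
$$N\ge c\,\frac{n\ln\ln(1/\varepsilon)+\ln\big(m/(\varepsilon\delta\bar\delta)\big)}{(1-\tau)^2\varepsilon}.$$

*(c) If $n=2k$ and $\Omega_0$ is the product of $k$ unit discs, then*
$$N\ge c\,\frac{n\ln(1/\varepsilon)+\ln\big(1/(\delta\bar\delta)\big)}{(1-\tau)^2\varepsilon}.$$

**Proof.** Assume $\theta_c=0$, and put $p=\tau\varepsilon$ and $\kappa=2(1-\tau)/\tau$. Then $\kappa\le8$ and $\kappa^2p\le20(1-\tau)^2\varepsilon$, so it is enough to bound $N\kappa^2p$ from below.

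In each case we construct a regular problem with law $P$, together with points $\theta_u\in\Omega_0$ and bounded functions $\varphi_u(w)$ indexed by a random $u$, such that:

- (H1) under $P$, $V(0)=0$ and $V\le p$ on $\Omega_0$, with $V(\theta_u)=p$;
- (H2) $\varphi_u$ has mean zero under $P$, $\varphi_u\ge-1/16$, and $\varphi_u>1/2$ whenever $g(\theta_u,w)>0$.

Let $u'$ be an independent copy of $u$, and take inner products in $L^2(P)$. Property 4 in Appendix C then gives
$$\mathbb E\exp\big(N\kappa^2\langle\varphi_u,\varphi_{u'}\rangle\big)\ge3,\tag{11}$$
$$N\kappa^2\langle\varphi_u,\varphi_u\rangle\ge\tfrac18\ln\big(1/(\delta\bar\delta)\big).\tag{12}$$
In all three constructions, $g(\theta,w)=0$ has probability zero and $V(2\theta_u)>p$, which gives regularity. The numerical bounds in (H2) hold once $\varepsilon_0$ is small.

*(a)* Take $K=mq$ exposed points $\theta_1,\dots,\theta_K$. Choose vectors $a_u$ such that $a_u^\top\theta_u=1$ and $a_u^\top\theta<1$ on the rest of $\Omega_0$. By compactness, the caps $\{\theta\in\Omega_0:a_u^\top\theta>\beta\}$ are pairwise disjoint for some $\beta\in(0,1)$.

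Split the indices into $m$ groups of size $q$. Independently for each group, generate an inequality $a_u^\top\theta\le b$. Here $u$ is uniform in the group, and $b$ is independent of $u$ and uniform on $[\beta,\beta+(1-\beta)/(qp)]$.

Let $E_u$ be the event that $u$ is drawn with $b<1$. It has probability $p$ and is the violation event of $\theta_u$. Each point of $\Omega_0$ lies in at most one cap, so its violation event is contained in a single $E_u$. This proves (H1).

Take $\varphi_u=\mathbf 1_{E_u}-p$, with $u$ uniform on $\{1,\dots,K\}$. Two distinct events $E_u$ are disjoint or independent, so $\langle\varphi_u,\varphi_{u'}\rangle\le p\,\mathbf 1\{u=u'\}$. Now (11) gives $1+e^{N\kappa^2p}/K\ge3$, that is, $N\kappa^2p\ge\ln(2K)$. Together with (12), this proves (a).

*(b)* Part (a) with $q=\lfloor1/\varepsilon\rfloor$ gives the second term. For the first, we may assume $\Omega_0=\mathbb B$, and we may take $m=1$ because an inequality can be repeated.

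Let $g=w^\top\theta-t$, where $w$ is standard Gaussian and $t$ is defined by $\Pr\{w_1>t\}=p$. Let $u$ be uniform on the unit sphere, and put $\theta_u=u$ and $\varphi_u=\mathbf 1\{|w^\top u|>t\}-2p$. Write $\rho=u^\top u'$. The Hermite expansion of an even function of mean zero gives
$$\langle\varphi_u,\varphi_{u'}\rangle=\Gamma(\rho)=\sum_{j\ge1}c_j\rho^{2j},\qquad c_j\ge0,\qquad\Gamma(1)\le2p.$$

Let $X,X'$ be standard Gaussian variables with correlation $\rho_0=1-1/t$. If both exceed $t$ in absolute value, then $|X+X'|>2t$ or $|X-X'|>2t$. Both $X+X'$ and $X-X'$ have variance at most $4-2/t$. Since $x\mapsto e^{x^2/2}\Pr\{X>x\}$ is decreasing,
$$\Gamma(\rho_0)\le4\Pr\big\{X>\sqrt{t^2+t/2}\big\}\le4pe^{-t/4}.$$
For $|\rho|\le\rho_0$ and $t\ge2$, the expansion gives $\Gamma(\rho)\le(\rho/\rho_0)^2\Gamma(\rho_0)\le16pe^{-t/4}\rho^2$. For $|\rho|>\rho_0$, we have $\Gamma(\rho)\le2p$ and $1-\rho^2\le2/t$. Hence, once $t$ exceeds an absolute constant,
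$$\Gamma(\rho)\le\frac{4p}{\ln t}\,\ln\frac1{1-\rho^2}\qquad\text{for all }|\rho|<1.\tag{13}$$

Put $h=(n-1)/2$. The variable $1-\rho^2$ has density proportional to $y^{h-1}(1-y)^{-1/2}$ on $(0,1)$. The function
$$\Psi(x)=\int_0^1xy^{x-1}(1-y)^{-1/2}dy=\int_0^1(1-r^{1/x})^{-1/2}dr$$
is increasing, so $\mathbb E(1-\rho^2)^{-h/2}=2\Psi(h/2)/\Psi(h)\le2$. Thus (11) and (13) force $4N\kappa^2p/\ln t>h/2$. Since $t\ge\sqrt{\ln(1/\varepsilon)}$ for small $\varepsilon$, this proves (b).

*(c)* The confidence term follows from (a), and we again take $m=1$. Write $\theta=(\theta^1,\dots,\theta^k)$ with planar blocks, and let
$$g=v^\top\theta^i+\tilde v^\top\theta^j-b.$$
Here $i,j$ are uniform on $\{1,\dots,k\}$, the vectors $v,\tilde v$ are uniform on the unit circle, and all four are independent. Choose $b\in(1,2)$ so that $V=p$ when every block has unit length. A violation in $\Omega_0$ requires both inner products to be positive, so lengthening the blocks cannot remove it. Hence $V\le p$ on $\Omega_0$.

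Put $\psi=\arccos(b-1)$. For unit blocks, a violation requires both angles to be smaller than $\psi$, and it occurs if both are at most $\psi/2$. Hence $(\psi/2\pi)^2\le p\le(\psi/\pi)^2$, and $q=\lfloor\pi/\psi\rfloor$ is of order $p^{-1/2}$.

Divide the circle into $q$ equal arcs $A_1,\dots,A_q$, and let $u$ be uniform on $\{1,\dots,q\}^k$. Let the $i$th block of $\theta_u$ be the midpoint of $A_{u_i}$, and put
$$\varphi_u=\big(\mathbf 1\{v\in A_{u_i}\}-1/q\big)\big(\mathbf 1\{\tilde v\in A_{u_j}\}-1/q\big).$$
Then (H1) and (H2) hold, and
$$\langle\varphi_u,\varphi_{u'}\rangle=\frac{X^2}{q^2},\qquad X=\frac1k\sum_{i=1}^k\big(\mathbf 1\{u_i=u_i'\}-1/q\big).$$

By the Kearns–Saul inequality (see [17]), a centered Bernoulli variable $\xi$ of parameter $1/q<1/2$ satisfies $\mathbb Ee^{x\xi}\le\exp(x^2/(4\ln(q-1)))$ for all real $x$. Writing $e^{aX^2}$ as the mean of $e^{\sqrt{2a}\,YX}$ over a standard Gaussian $Y$, we get
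$$\mathbb Ee^{aX^2}\le\Big(1-\frac a{k\ln(q-1)}\Big)^{-1/2},\qquad0\le a<k\ln(q-1).$$
Thus (11) forces $N\kappa^2/q^2>\frac12k\ln(q-1)$, which proves (c). □

**Corollary 2** [admissible shapes]. *In the parameter range of Theorem 3, a finite $N$ suffices for all convex constraints if and only if $\Omega_0$ is a polytope.*

**Proof.** For polytopes, use (10). A compact convex set is the closed convex hull of its exposed points [18, Section 18], so any other shape has infinitely many of them. Theorem 3(a) then applies with $q=1$ and every $m$. □

In the same range, (9) and Theorem 3(b) agree up to an absolute constant whenever $m\le\ln(1/\varepsilon)$, and in particular for $m=1$. Theorem 3(c) shows that the benchmark (4) cannot be improved for all shapes at once. Table 1 summarizes the comparison. Its third row uses the fact that a box has $2^n$ vertices and $3^n$ nonempty faces.

**Table 1.** Order of $(1-\tau)^2\varepsilon N$ at fixed confidence, in the range of Theorem 3

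| Shape | Constraints | Benchmark (4) | Corollary 1 | Lower bound |
|---|---|---|---|---|
| Ellipsoid | one linear | $n\ln\frac1\varepsilon$ | $n\ln\ln\frac1\varepsilon+\ln\frac1\varepsilon$ | $n\ln\ln\frac1\varepsilon+\ln\frac1\varepsilon$ |
| Product of discs | one linear | $n\ln\frac1\varepsilon$ | – | $n\ln\frac1\varepsilon$ |
| Box | convex | none | $n\ln\frac1{(1-\tau)\varepsilon}$ | $n$ |
| Not a polytope | convex | none | – | $\infty$ |

## 6. CONCLUSIONS

The safety of a scaled set can be certified with a dimension-free number of samples, but its tightness cannot, and the cost depends on the shape. For regular problems in the range of Theorem 3, pack-based scaling has the optimal sample complexity for ellipsoids under one linear inequality. It also handles arbitrary convex constraints on polytopes, the only shapes for which this is possible.

Two gaps remain: the dependence on large $m$ for ellipsoids, and the exact order for a given polytope. We have not evaluated the constant in Theorem 1. The results concern sample size only, and computing (2) is the same combinatorial problem as in [3].

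## APPENDIX A

**Property 2.** Given $N$ inequalities $a_i^\top\theta\le b_i$ in $\mathbb R^n$, let $I(\theta)=\{i:a_i^\top\theta>b_i\}$. Suppose that $\zeta>0$ and $\lambda\ge2$ satisfy $N\le e^\lambda\zeta$ and $|I(\theta)|\le\zeta$ for all $\theta\in\mathbb B$. Let $0<\alpha\le1$, and let $T\subseteq\mathbb B$ be a nonempty set with $|I(\theta)\triangle I(\theta')|\ge\alpha\zeta$ for all distinct $\theta,\theta'\in T$. Then
$$\ln|T|\le\lambda+Cn\ln(\lambda/\alpha).$$

**Proof.** The set $T$ is finite, since its points have distinct sets $I(\theta)$. We pass repeatedly to a subset of $T$ and change coordinates, until almost all relevant hyperplanes lie within $n^{-1/2}$ of the origin or cut it off. There are only $O(\zeta)$ such hyperplanes, and Haussler's bound is then applied to them.

*Step 1: charts.* Call $i$ *proper* if $0\le b_i<|a_i|$ in the original coordinates. Any other index either belongs to $I_0=I(0)$, which has at most $\zeta$ elements, or is never violated in $\mathbb B$. Rescale the proper inequalities so that $|a_i|^2-b_i^2=1$.

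On $\mathbb R\times\mathbb R^n$ consider the form $[(x_0,x),(y_0,y)]=x_0y_0-x^\top y$. Then $i\in I(\theta)$ exactly when $[(b_i,a_i),(1,\theta)]<0$. A *chart* is a linear map $U$ that preserves this form and the cone $\{x_0\ge|x|\}$. Put $(b_i^U,a_i^U)=U(b_i,a_i)$, and define $\theta^U$ by requiring $U(1,\theta)$ to be a positive multiple of $(1,\theta^U)$.

The map $\theta\mapsto\theta^U$ is a bijection of $\mathbb B$, and $i\in I(\theta)$ exactly when $(a_i^U)^\top\theta^U>b_i^U$. Hence the bound $\zeta$ and the normalization hold in every chart, although $b_i^U$ may be negative. Charts can be composed. For $|y|<1$, the Lorentz boost taking $(1,y)/\sqrt{1-|y|^2}$ to $(1,0)$ is a chart. We call it the *boost at $y$*. It changes $b_i$ into
$$b_i'=\frac{b_i-a_i^\top y}{\sqrt{1-|y|^2}}.\tag{A.1}$$

For $u>0$, let $A(U,u)$ be the set of proper $i$ with $b_i^U\le u$. We say that $T'\subseteq T$ is *$(u,k)$-localized* by $U$ if, for every $\theta\in T'$, at most $k$ proper indices of $I(\theta)$ lie outside $A(U,u)$.

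*Step 2: the size of $A(U,u)$.* Let $(\xi_1,\xi')\in\mathbb R\times\mathbb R^{n-1}$ be standard Gaussian. In the chart $U$, a uniform point of the unit sphere violates a given $i\in A(U,u)$ with probability at least
$$\Pr\{\xi_1>u|\xi'|\}\ge\tfrac12\Pr\{\xi_1>u\sqrt{2n}\}\ge ce^{-2nu^2}.$$
That point never violates more than $\zeta$ inequalities. Taking expectations, and using also $N\le e^\lambda\zeta$, we obtain
$$|A(U,u)|\le\zeta\min\{e^\lambda,Ce^{2nu^2}\}.\tag{A.2}$$

*Step 3: the first localization.* Let $0<k\le\zeta$. We claim that some chart $(2,k)$-localizes a subset of $T$ of size at least $|T|e^{-\lambda}k/\zeta$.

This is trivial if there are no proper indices. Otherwise write each proper pair as $(b_i,a_i)=(\cos\phi_i,v_i)/\sin\phi_i$, with $|v_i|=1$ and $0<\phi_i\le\pi/2$. Let $U_i$ be the boost at $v_i\cos\phi_i$.

Suppose that $i,j\in I(\theta)$ are proper and $\phi_i\le\phi_j$. The direction of $\theta$ is within angle $\phi_i$ of $v_i$ and within angle $\phi_j$ of $v_j$, so $v_i^\top v_j\ge\cos(\phi_i+\phi_j)$. By (A.1),
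$$b_j^{U_i}\le\frac{\cos\phi_j-\cos\phi_i\cos(\phi_i+\phi_j)}{\sin\phi_i\sin\phi_j}=\frac{\sin(\phi_i+\phi_j)}{\sin\phi_j}\le2.$$

If $I(\theta)$ has at most $k$ proper indices, every chart $(2,k)$-localizes $\{\theta\}$. Otherwise, order these indices by increasing $\phi_i$. Each of the first $\lfloor k\rfloor+1$ gives a chart $U_i$ that does so. A uniformly chosen proper $i$ therefore works for $\theta$ with probability at least $\min\{1,k/N\}\ge e^{-\lambda}k/\zeta$. Averaging over $T$ proves the claim.

*Step 4: halving $u$.* Suppose that $U$ $(u,k)$-localizes a nonempty set $T'$, where $u\le2$. Put $A=A(U,u)$ and let $h>0$. We claim that some chart $(u/2,k+h)$-localizes a nonempty subset $T''\subseteq T'$ with
$$\ln\frac{|T'|}{|T''|}\le\frac C{u^2}\ln\Big(2+\frac{|A|}h\Big).\tag{A.3}$$

We may assume $|A|>h$, since otherwise $T''=T'$ works. We work in the chart $U$ and omit the superscripts. Put $v_i=a_i/|a_i|$ and $t=u/50$. Let $Q$ be the set of $x\in\mathbb R^n$ such that $|v_i^\top x|>t/2$ for at most $h/2$ indices $i\in A$. Let $\nu$ be the centered Gaussian measure with covariance $\sigma^2I_n$, where
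$$\sigma^2=\frac{t^2}{8\ln(8|A|/h)}.$$
Under $\nu$, the expected number of $i\in A$ with $|v_i^\top x|>t/2$ is at most $2|A|e^{-t^2/(8\sigma^2)}=h/4$. Hence $\nu(Q)\ge1/2$. Since $Q=-Q$, every $x\in\mathbb B$ satisfies
$$\nu(x+Q)=e^{-|x|^2/(2\sigma^2)}\int_Q\cosh(x^\top y/\sigma^2)\,d\nu(y)\ge\tfrac12e^{-1/(2\sigma^2)}.$$

Take a maximal set $X\subseteq\mathbb B$ whose translates $x+Q$ are pairwise disjoint. Then $|X|\le2e^{1/(2\sigma^2)}$. By maximality, each $\theta\in\mathbb B$ has some $x\in X$ with $\theta-x\in Q-Q$. For this $x$,
$$|v_i^\top(\theta-x)|\le t\quad\text{for all but at most }h\text{ indices }i\in A.\tag{A.4}$$
Choose $x\in X$ satisfying (A.4) for at least $|T'|/|X|$ points of $T'$, and let $T''$ be the set of these points. Then (A.3) holds.

Now apply the boost at $y=0.96x$, for which $\sqrt{1-|y|^2}\ge0.28$. Let $\theta\in T''$, and let $i\in I(\theta)\cap A$ satisfy the inequality in (A.4). Since $|a_i|\le1+|b_i|$, we have $a_i^\top x>b_i-t(1+|b_i|)$, and so
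$$b_i-a_i^\top y\le0.04\,b_i+t(1+|b_i|).$$
If $b_i<0$, the right-hand side is at most $t$, because $t\le0.04$. If $0\le b_i\le u$, it is at most $0.04u+3t=0.1u$. In both cases (A.1) gives $b_i'\le u/2$, which proves the claim.

*Step 5: iteration.* Put $u_j=2^{1-j}$, and let $J\ge1$ be the least integer with $nu_J^2\le1$. Apply Step 3 with $k=\alpha\zeta/8$. Then apply Step 4 for $j=0,\dots,J-1$, with $u=u_j$ and $h=2^{j-J}\alpha\zeta/8$. This produces a chart $U$ that $(u_J,\alpha\zeta/4)$-localizes a nonempty set $T_*\subseteq T$.

Writing $r=J-1-j$, we have $u_j^{-2}\le n4^{-r}$. By (A.2) and (A.3), round $j$ lowers the logarithm of the cardinality by at most
$$Cu_j^{-2}\big(\min\{\lambda,nu_j^2\}+\ln(2/\alpha)+r+1\big)\le Cn\Big(\min\{\lambda4^{-r},1\}+4^{-r}\big(\ln(2/\alpha)+r+1\big)\Big).$$
Since $\sum_{r\ge0}\min\{\lambda4^{-r},1\}\le C\ln\lambda$, adding the loss of Step 3 gives
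$$\ln(|T|/|T_*|)\le\lambda+\ln(8/\alpha)+Cn\ln(\lambda/\alpha).\tag{A.5}$$

Let $Y=A(U,u_J)\cup I_0$. By (A.2), $|Y|\le C\zeta$. Each $\theta\in T_*$ has $|I(\theta)\setminus Y|\le\alpha\zeta/4$, so the sets $I(\theta)\cap Y$, $\theta\in T_*$, differ pairwise in at least $\alpha\zeta/2$ elements. These sets are cut out from the points $(b_i,a_i)\in\mathbb R^{n+1}$ by homogeneous halfspaces, so their VC dimension is at most $n+1$. Haussler's bound gives $|T_*|\le(C/\alpha)^{n+1}$. Together with (A.5), this proves the property. □

## APPENDIX B

**Property 3.** Let $Q\subset\mathbb R^n$ be a polytope, and let $(g_i)_{i\in I}$ be a finite nonempty family of convex functions from $\mathbb R^n$ to $\mathbb R$. There are a face $G$ of $Q$ and a set $J\subseteq I$, with $1\le|J|\le n+1$, such that the lexicographically smallest minimizer of $\max_{j\in J}g_j$ over $G$ maximizes $\min_{i\in I}g_i$ over $Q$.

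**Proof.** Let $t=\max_Q\min_{i\in I}g_i$, and let $x$ be the lexicographically *largest* maximizer. Let $G$ be the face containing $x$ in its relative interior, and put $I_*=\{i:g_i(x)=t\}$. Consider the convex sets
$$K_0=\{(r,y)\in\mathbb R\times G:(r,y)<_{\rm lex}(t,x)\},\qquad E_i=\{(r,y):g_i(y)\le r\},\quad i\in I_*.$$

Suppose that they share a point $(r,y)$. For small $\eta>0$, the point $x'=x+\eta(x-y)$ lies in $G$ and satisfies $g_i(x')>t$ for all $i\notin I_*$. For $i\in I_*$, convexity gives $g_i(x')\ge t+\eta(t-r)$. If $r<t$, this contradicts the definition of $t$. If $r=t$, then $y<_{\rm lex}x$, so $x'$ is a maximizer with $x'>_{\rm lex}x$, which contradicts the choice of $x$.

The sets therefore have empty intersection. By Helly's theorem for finite families of convex sets in $\mathbb R^{n+1}$ [18, Theorem 21.6], some $n+2$ or fewer of them have empty intersection. This subfamily contains $K_0$, because every $E_i$ contains $(t,x)$. It also contains some $E_i$, because $K_0\ne\emptyset$.

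Let $J$ index the sets $E_i$ in the subfamily. Then $(t,x)$ is the lexicographic minimum of $\{(r,y):y\in G,\ \max_{j\in J}g_j(y)\le r\}$, which is the assertion. □

## APPENDIX C

**Property 4.** In the setting of Theorem 3, consider a regular problem satisfying (H1) and (H2). If a rule using $N$ samples is valid for every distribution that makes the problem regular, then (11) and (12) hold.

**Proof.** Define probability measures by $dP_u=(1+\kappa\varphi_u)\,dP$. Their densities are at least $1/2$. Under $P_u$, the violation probability of $\theta_u$ exceeds $p(1+\kappa/2)=\varepsilon$. Together with absolute continuity, this shows that $P_u$ also gives a regular problem.

Under $P$, condition (1b) requires $\bar\gamma>1$. Under $P_u$, condition (1a) excludes it. Therefore
$$P^N\{\bar\gamma>1\}\ge1-\bar\delta,\qquad P_u^N\{\bar\gamma>1\}\le\delta.\tag{C.1}$$

It follows that $P^N$ and the mixture $\bar P=\mathbb E_uP_u^N$ are at total variation distance at least $3/4$. By the Cauchy–Schwarz inequality, $\chi^2(\bar P\,\|\,P^N)\ge9/4$. Expanding the square of the likelihood ratio gives
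$$1+\chi^2(\bar P\,\|\,P^N)=\mathbb E\big(1+\kappa^2\langle\varphi_u,\varphi_{u'}\rangle\big)^N\le\mathbb E\exp\big(N\kappa^2\langle\varphi_u,\varphi_{u'}\rangle\big),$$
which proves (11).

Next, apply the data-processing inequality to the event in (C.1). Since $\delta,\bar\delta\le1/8$,
$$N\,\mathrm{KL}(P\|P_u)\ge\tfrac78\ln(1/\delta)-\ln2\ge\tfrac12\ln(1/\delta).$$
The complementary event gives $N\,\mathrm{KL}(P_u\|P)\ge\frac12\ln(1/\bar\delta)$ in the same way. Each divergence is at most the corresponding $\chi^2$ divergence, and hence at most $2\kappa^2\langle\varphi_u,\varphi_u\rangle$, because the density is at least $1/2$. Adding the two inequalities proves (12). □
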